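\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\OO}{{\mathcal O}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Divisibility in dynamical sampling]
{Divisibility and the number of time levels in dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be an unknown convolution operator on $\ell^2(\ZZ_d)$, and let the states $x,Bx,B^2x,\ldots$ be observed at every $m$-th location. Aldroubi and Krishtal showed that, when $m$ divides $d$, the first $2m$ time levels yield the spectrum of every such $B$ for almost every $x$. We show that the divisibility is essential. If $m\ge3$ does not divide $d$ and $d>12m$, we find the exact number of time levels required. It exceeds $d/3$, and it equals $d+1-2\lfloor d/m\rfloor$ when $m$ and $d$ are coprime. For low-pass filters, in contrast, $8m$ levels suffice for all $d$. We also allow arbitrary sensor locations and ask for both $B$ and $x$, for every convolution operator with simple spectrum and almost every $x$. For prime $d$ and any fixed sensor density in $(0,1)$, the least number of levels tends to infinity with $d$ and is $O(\log d)$. Up to an arbitrarily small fixed change of density, it is polynomially equivalent to the length of the progressions guaranteed by Szemer\'edi's theorem.
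\end{abstract}
\maketitle

\section{Introduction.}

Dynamical sampling asks to what extent repeated readings of an evolving signal can replace missing sensors \cite{ADK13,ACKM25}. If the evolution operator is unknown, the sensors cannot be adapted to it. One then needs a single layout and a single observation time that work for all operators in the model.

Aldroubi and Krishtal obtained such a guarantee for convolution operators on $\ZZ_d$ in \cite[Theorem 4.1]{AK16}. They place a sensor at every $m$-th location, where $m$ divides $d$ (both are taken to be odd for convenience). From $2m$ time levels they recover the spectrum of \emph{every} convolution operator, for almost every initial state. The observation time thus depends on the density of the sensors but not on $d$. Since their proof rests on the Poisson summation formula, one might expect the divisibility to be a technical assumption that can be removed at a small cost. We show that the cost is an observation time proportional to $d$.

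The method of \cite{AK16} was carried over to $\ell^2(\ZZ)$, sampled on $m\ZZ$, by Tang \cite{T17}. Noisy, corrupted and phaseless samples are studied in \cite{AHK18,CHWY26,BH21}. For a known operator on $\ell^2(\ZZ)$, restrictions on the density and the gaps of a stable sampling set are given in \cite{HNTX24}. The work closest to ours is Tang's study \cite{T17u} of sensor sets that recover the signal for all known convolution operators with given eigenvalue multiplicities. There, suitable unions of cosets of $m\ZZ_d$ need $m$ time levels, while general sets are given as many levels as there are distinct eigenvalues. We are not aware of earlier results that decide whether the duration can be kept bounded when no suitable subgroup is available.

We now fix the notation. Let $\omega=e^{2\pi i/d}$ and $\hat x(k)=\sum_n x(n)\omega^{-kn}$. Throughout, $B$ and $B'$ are convolution operators on $\ell^2(\ZZ_d)\simeq\CC^d$. If $Bx=a*x$, then the spectrum $\sigma(B)$ is the set of values of $\hat a$, and
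\begin{equation}\label{expand}
(B^\ell x)(n)=\frac1d\sum_{k\in\ZZ_d}\hat x(k)\,\omega^{kn}\,\hat a(k)^\ell .
\end{equation}
We call $B$ \emph{low-pass} if $\hat a$ is real, even, and strictly decreasing on $\{0,\ldots,\lfloor d/2\rfloor\}$. A nonempty \emph{sensor set} $\Omega\subseteq\ZZ_d$ and a number $T$ of \emph{time levels} produce the \emph{dynamical samples}
\[
Y(B,x)=\big((B^\ell x)(n)\big)_{n\in\Omega,\ 0\le\ell<T}.
\]
We say that $\sigma(B)$, or $B$, or $(B,x)$, \emph{can be recovered} on a class $\mathcal C$ of operators if a single map sends $Y(B,x)$ to this object for every $B\in\mathcal C$ and almost every $x\in\CC^d$. As in \cite{AK16}, the exceptional set may depend on $B$. No regularity is required of the map, so our lower bounds apply to all algorithms. Our upper bounds concern exact data only. For $1\le m\le d$, the set of \emph{equally spaced} sensors is
\[
\Omega_m=\{0,m,\ldots,(J-1)m\},\qquad J=\lceil d/m\rceil .
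\]

Our first result, Theorem \ref{main1}, assumes that $m\ge3$ does not divide $d$ and that $d>12m$. Put $g=\gcd(m,d)$. The spectrum of every convolution operator can be recovered from $\Omega_m$ if and only if $T\ge T_0$, where
\begin{equation}\label{T0}
T_0=\begin{cases}
d+1-2\lfloor d/m\rfloor, & g=1,\\
d-g\lfloor d/m\rfloor, & g>1.
\end{cases}
\end{equation}
For instance, if $m=3$, then $6$ levels suffice for $d=999$, whereas $336$ are needed for $d=1001$. The threshold is the same for self-adjoint operators. The obstruction disappears for low-pass operators, which can be recovered from $8m$ levels for all $d$ (Theorem \ref{main2}).

One may try to avoid the obstruction by moving the sensors. Suppose that $d$ is prime and that $(B,x)$ is to be recovered on the class of operators with simple spectrum. Theorem \ref{main3} shows that no layout achieves this in bounded time, even with sensors at $99\%$ of the locations. The reason is that $\Omega$ must meet every arithmetic progression of length $T$. The harder half of the theorem is a converse: up to a small fixed increase of density and a power of $T$, this condition is also sufficient. Moreover, $O(\log d)$ levels suffice at every fixed positive density.

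Section \ref{sec_poly} describes the linear dependencies among the samples in terms of plane curves. In Section \ref{sec_equal} we use this description for equally spaced sensors. Section \ref{sec_arb} treats arbitrary sensor sets.

\section{Annihilating polynomials in two variables}\label{sec_poly}

The annihilators in \cite{AK16} are polynomials in $B$. We shall use polynomials in two variables $z$ and $\lambda$, which stand for a shift and for $B$. Let $\Pi_{\alpha,\beta}$ be the space of polynomials of degree at most $\alpha$ in $z$ and at most $\beta$ in $\lambda$, and let $\II_{\alpha,\beta}(X)$ consist of those that vanish on $X\subset\CC^2$. The \emph{bidegree} of a polynomial is the pair of its exact degrees. Lines $z=\mathrm{const}$ are called \emph{vertical}, and lines $\lambda=\mathrm{const}$ \emph{horizontal}.

\begin{defn}
Let $J,T$ be positive integers. A \emph{$(J,T)$-relation} is a nonzero finitely supported complex measure $\mu$ on $\CC^2$ such that $\int Q\,d\mu=0$ for all $Q\in\Pi_{J-1,T-1}$.
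\end{defn}

It is a classical principle that a small set carrying such a relation lies on a curve of low degree; see \cite{EGH96,EP90,R88}. We prove the version that we need, starting from a standard fact about complete intersections.

\begin{lem}\label{interp}
Let $V\ne\{0\}$ be a subspace of $\Pi_{\alpha,\beta}$ with no nonconstant common factor, and let $X$ be a nonempty finite set of common zeros of $V$. Then $\alpha,\beta\ge1$, and every function on $X$ is the restriction of an element of $\Pi_{2\alpha-1,2\beta-1}$.
\end{lem}

\begin{proof}
We may decrease $\alpha$ and $\beta$ until both degrees are attained in $V$. They remain positive, because polynomials in one variable with a common zero have a common factor. Choose $F\in V$ of bidegree $(\alpha,\beta)$. The multiples of any irreducible factor of $F$ form a proper subspace of $V$, so some $G\in V$ of the same bidegree is coprime to $F$. The curves $F=0$ and $G=0$ meet in a finite subscheme of $\PP^1\times\PP^1$ containing $X$. Its ideal sheaf $\mathcal J$ has the Koszul resolution
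\[
0\to\OO(-1,-1)\to\OO(\alpha-1,\beta-1)^{\oplus2}\to\mathcal J(2\alpha-1,2\beta-1)\to0 .
\]
Since $H^1(\OO(\alpha-1,\beta-1))=0$ and $H^2(\OO(-1,-1))=0$, we obtain $H^1(\mathcal J(2\alpha-1,2\beta-1))=0$. Hence the restriction map from $\Pi_{2\alpha-1,2\beta-1}$ to this subscheme is onto, and so is the restriction to $X$.
\end{proof}

\begin{prop}\label{curve}
Let $\mu$ be a $(J,T)$-relation whose support $X$ satisfies $4|X|<(J+1)(T+1)$. There is a nonconstant square-free polynomial $P$ of bidegree $(r,s)$, with $r\le J/2$ and $s\le T/2$, such that the following hold.
\begin{enumerate}
\item An element of $\Pi_{\lfloor J/2\rfloor,\lfloor T/2\rfloor}$ vanishes on $X$ if and only if $P$ divides it.
\item $|X|\ge r(T+1)+s(J+1)-2rs$.
\item Each vertical line contained in the curve $P=0$ carries more than $T-s$ points of $X$. Each horizontal line contained in it carries more than $J-r$ points of $X$.
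\end{enumerate}
\end{prop}

\begin{proof}
Put $\alpha=\lfloor J/2\rfloor$ and $\beta=\lfloor T/2\rfloor$. As $(\alpha+1)(\beta+1)>|X|$, the space $\II_{\alpha,\beta}(X)$ is nonzero. Let $P$ be its greatest common divisor, so that $\II_{\alpha,\beta}(X)=PV$, where $V\subseteq\Pi_{\alpha-r,\beta-s}$ has no nonconstant common factor. Suppose that $X'=\{p\in X:P(p)\ne0\}$ is nonempty. Then $V$ vanishes on $X'$, and Lemma \ref{interp} gives $Q\in\Pi_{2(\alpha-r)-1,2(\beta-s)-1}$ that is nonzero at exactly one point of $X'$. We have $PQ\in\Pi_{J-1,T-1}$ and $\int PQ\,d\mu\ne0$, a contradiction. Thus $P$ vanishes on $X$, which proves (1). The square-free part of $P$ also vanishes on $X$, so $P$ is square-free.

Let $(\alpha',\beta')$ be either $(\alpha,\beta)$ or $(J-1-\alpha,T-1-\beta)$. In both cases $r-1\le\alpha'\le\alpha$ and $s-1\le\beta'\le\beta$. By (1), the restriction of $\Pi_{\alpha',\beta'}$ to $X$ has dimension
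\[
(\alpha'+1)(\beta'+1)-(\alpha'+1-r)(\beta'+1-s)=r(\beta'+1)+s(\alpha'+1)-rs .
\]
The two restricted spaces are orthogonal for the nondegenerate bilinear form $\int f_1f_2\,d\mu$ on $\CC^X$. Their dimensions therefore add up to at most $|X|$, which is (2).

Finally, let $P=(z-\zeta)P_1$. By (1), the measure $P_1\mu$ is nonzero. It is supported on the line $z=\zeta$ and annihilates $\lambda^\ell$ for $0\le\ell<T-s$. Since Vandermonde matrices are invertible, it has more than $T-s$ atoms. Horizontal lines are treated in the same way.
\end{proof}

\section{Spectral recovery for equally spaced sensors}\label{sec_equal}

For fixed $\Omega$ and $T$, let $W(B)=\{Y(B,x):x\in\CC^d\}$ be the space of all data that $B$ can produce. Our first lemma holds for every sensor set.

\begin{lem}\label{samerange}
If $W(B)=W(B')$ and $\sigma(B)\ne\sigma(B')$, then the spectrum cannot be recovered on any class containing $B$ and $B'$.
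\end{lem}

\begin{proof}
Suppose that $\mathcal R$ is a recovery map. The set of $y\in W(B)$ with $\mathcal R(y)\ne\sigma(B)$ has a null preimage under the linear surjection $x\mapsto Y(B,x)$, so it is null in $W(B)$. The same holds with $B'$ in place of $B$. But these two sets cover $W(B)$.
\end{proof}

In the rest of the section, $\Omega=\Omega_m$, $J=\lceil d/m\rceil$, $g=\gcd(m,d)$, and $\Gamma$ is the group of $(d/g)$-th roots of unity. The joint spectrum of the shift by $m$ and the operator $B$ is
\[
Z(B)=\{(\omega^{mk},\hat a(k)):k\in\ZZ_d\}\subset\Gamma\times\CC .
\]
The sets $Z(B)$ are exactly the subsets of $\Gamma\times\CC$ that have between $1$ and $g$ points over each element of $\Gamma$. For a point $p=(z_p,\lambda_p)$, put $\nu(p)=(z_p^n\lambda_p^\ell)_{0\le n<J,\,0\le\ell<T}$. By \eqref{expand},
\begin{equation}\label{nu}
Y(B,x)=\sum_{p\in Z(B)}c_p\,\nu(p),
\end{equation}
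where $x\mapsto(c_p)$ is a linear surjection. Thus $W(B)$ is spanned by the vectors $\nu(p)$, $p\in Z(B)$. Lemma \ref{samerange} has a converse under the condition
\begin{equation}\label{size}
J(T-2g)>4d .
\end{equation}
The proof uses a Hankel matrix, as in the multivariate Prony method \cite{KPRO16}.

\begin{lem}\label{decoder}
Assume \eqref{size}. If $W(B)=W(B')$ implies $\sigma(B)=\sigma(B')$ for all $B,B'\in\mathcal C$, then the spectrum can be recovered on $\mathcal C$.
\end{lem}

\begin{proof}
Fix $B\in\mathcal C$. Put $\alpha=\lfloor(J-1)/2\rfloor$, $\beta=\lfloor(T-1)/2\rfloor$ and $\II=\II_{\alpha,\beta}(Z(B))$. The samples determine the matrix $H$ with entries $(B^{\ell+\ell'}x)(mn+mn')$, where $0\le n,n'\le\alpha$ and $0\le\ell,\ell'\le\beta$. By \eqref{nu}, $H=E^{\mathsf T}\operatorname{diag}(c_p)E$, where $E$ is the evaluation map from $\Pi_{\alpha,\beta}$ to $\CC^{Z(B)}$. The ranks of $H$ and $E$ agree when $(c_p)$ is the indicator of a maximal independent set of rows of $E$. Hence they agree for almost every $x$, and then $\ker H=\ker E=\II$.

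Next, $\II$ has only finitely many common zeros in $\Gamma\times\CC$. Indeed, \eqref{size} gives $(\alpha+1)(\beta+1-g)>d$, so there is a nonzero $Q\in\II_{\alpha,\beta-g}(Z(B))$. Given $\zeta\in\Gamma$, remove all factors $z-\zeta$ from $Q$, and multiply by $\lambda-\lambda_p$ for each of the at most $g$ points $p\in Z(B)$ over $\zeta$. The result lies in $\II$ and does not vanish identically on the line $z=\zeta$.

The recovery map acts as follows. List all $B'\in\mathcal C$ such that $\ker H$ vanishes on $Z(B')$. Among those for which $W(B')$ contains the data, choose one that minimizes $\dim W(B')$, and return its spectrum. For almost every $x$ the list is one and the same finite set, and it contains $B$. Outside finitely many proper subspaces of vectors $x$, the data lie in a listed space $W(B')$ only if $W(B)\subseteq W(B')$. The chosen operator then satisfies $W(B')=W(B)$.
\end{proof}

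To decide when two operators have the same data space, we apply Proposition \ref{curve}.

\begin{lem}\label{extra}
Assume \eqref{size}. Let $p\in(\Gamma\times\CC)\setminus Z(B)$ satisfy $\nu(p)\in W(B)$. Then there is a $(J,T)$-relation whose support $X$ satisfies $p\in X\subseteq Z(B)\cup\{p\}$, and Proposition \ref{curve} applies to it. The curve $P=0$ contains no vertical line; in particular, $s\ge1$. If $r=0$, then the horizontal line through $p$ carries more than $J$ points of $X$, so that $\lambda_p\in\sigma(B)$. If $r\ge1$, then
\begin{equation}\label{count}
T+1+s(J-1)\le|X|\le\min\{d+1,\ sd/g\}.
\end{equation}
\end{lem}

\begin{proof}
Expressing $\nu(p)$ through the vectors that span $W(B)$ gives the relation. Condition \eqref{size} implies $(J+1)(T+1)>4(d+1)$ and $T-s\ge\lceil T/2\rceil\ge g+1$. A vertical line carries at most $g+1$ points of $X$, so by Proposition \ref{curve}(3) the curve contains no such line. Hence $|X|\le s|\Gamma|=sd/g$. The assertion for $r=0$ also follows from Proposition \ref{curve}(3). The bound in Proposition \ref{curve}(2) increases with $r$, since $2s\le T$, and its value at $r=1$ is the left side of \eqref{count}.
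\end{proof}

\begin{thm}\label{main1}
Suppose that $m\ge3$ does not divide $d$ and that $d>12m$. The spectrum can be recovered on the class of all convolution operators from $T$ time levels at $\Omega_m$ if and only if $T\ge T_0$, where $T_0>d/3$ is given by \eqref{T0}. The same is true for the class of self-adjoint convolution operators with simple spectrum.
\end{thm}

\begin{proof}
We have $J-1=\lfloor d/m\rfloor\ge12$. If $g=1$, then $T_0\ge(d+5)/3$. If $g>1$, then $2g\le m$, so $T_0>d/2$ and $T_0-2g>5d/12$. In both cases \eqref{size} holds for $T\ge T_0$.

\emph{Necessity for $g=1$.} Let $T<T_0$, that is, $2(J-1)+T\le d$. Let $\hat a(k)$ be any square root of $\omega^{mk}$. The $2d$ numbers $\pm\hat a(k)$ are distinct, so $B$ and $B'=-B$ have simple and disjoint spectra. For both operators, $\nu(p)=(\lambda_p^{2n+\ell})_{n,\ell}$ on the joint spectrum, and all exponents $2n+\ell$ are less than $d$. The invertibility of a $d\times d$ Vandermonde matrix gives
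\[
W(B)=W(B')=\big\{(f(2n+\ell))_{n,\ell}:\ f:\ZZ\to\CC\big\},
\]
and Lemma \ref{samerange} applies.

\emph{Necessity for $g>1$.} Now $T<T_0$ means $g(J-1)+T\le d-1$. The set $Z_0=\{(\lambda^g,\lambda):\lambda^d=1\}$ has $g$ points over each element of $\Gamma$. All exponents $gn+\ell$ are less than $d-1$. Hence any $d-1$ of the vectors $\nu(p)$, $p\in Z_0$, span the space of all arrays $(f(gn+\ell))_{n,\ell}$. Take two points $p_1\ne p_2$ of $Z_0$ over $z=1$, and a number $\eta$ with $|\eta|=1$ and $\eta^d\ne1$. Choose $B$ and $B'$ so that $Z(B)$ and $Z(B')$ arise from $Z_0$ by replacing $p_1$ and $p_2$, respectively, with $(1,\eta)$. Their spectra are simple and different, while $W(B)=W(B')$.

\emph{Self-adjoint examples.} The operators above are unitary. Take $\gamma$ of modulus one outside both spectra. Then $C=i(\gamma+B)(\gamma-B)^{-1}$ and the corresponding $C'$ are self-adjoint convolution operators with simple and different spectra. For $\ell<T$ we have
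\begin{equation}\label{cayley}
C^\ell=f_\ell(B)(\gamma-B)^{1-T},\qquad f_\ell(\lambda)=i^\ell(\gamma+\lambda)^\ell(\gamma-\lambda)^{T-1-\ell}.
\end{equation}
Since $\deg f_\ell<T$, the space $W(C)$ is the image of $W(B)$ under a linear map that does not depend on $B$. Thus $W(C)=W(C')$.

\emph{Sufficiency.} Let $T\ge T_0$. By Lemma \ref{decoder}, it is enough to reach a contradiction from the assumption that $W(B)=W(B')=W$ and that some $p\in Z(B')$ has $\lambda_p\notin\sigma(B)$. Lemma \ref{extra} gives $X$ and $P$ with $r\ge1$.

Suppose first that $g>1$. If $s\le g$, then \eqref{count} yields $T+1\le s(d/g-J+1)\le T_0$. If $s>g$, it yields $T\le d-(g+1)(J-1)<T_0$. Both are impossible.

Now let $g=1$. If $s\ge2$, then \eqref{count} yields $T\le d-2(J-1)<T_0$. Hence $P=v(z)\lambda-u(z)$, where $u$ and $v$ are coprime because the curve contains no vertical line. The annihilator of $W$ in $\Pi_{J-1,T-1}$ is
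\[
W^\perp=\II_{J-1,T-1}(Z(B))=\II_{J-1,T-1}(Z(B')).
\]
Let $Q\in W^\perp$, so that $Q$ vanishes on $X$. The polynomial $v^{T-1}Q(z,u/v)$ has degree at most $r(T-1)+J-1$. The points of $X$ have distinct first coordinates, and by Proposition \ref{curve}(2) there are at least $r(T-1)+J+1$ of them. So this polynomial is zero, and $P$ divides $Q$.

Let $p'$ be the point of $Z(B)$ on the vertical line through $p$. Since $g=1$, we have $p'\notin Z(B')$, and we can apply Lemma \ref{extra} to $B'$ and $p'$. We obtain an irreducible polynomial $P'$ of degree one in $\lambda$ that vanishes at $p'$ and divides every element of $W^\perp$. Indeed, if the new curve has positive degree in $z$, the argument just given applies. Otherwise $W^\perp$ vanishes at more than $J$ points of the horizontal line through $p'$, and we take $P'=\lambda-\lambda_{p'}$. As $P(p')\ne0$, the polynomials $P$ and $P'$ are coprime. Their product, of degree at least one in $z$ and degree two in $\lambda$, therefore divides every element of $W^\perp$. Consequently,
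\[
\dim W\ge JT-(J-1)(T-2)=T+2(J-1)\ge d+1,
\]
which is impossible.
\end{proof}

\begin{rem}\label{mtwo}
The assumption $m\ge3$ cannot be dropped. For $g=1$, the proof of sufficiency uses only $T\ge T_0$ and \eqref{size}. If $m=2$ and $d$ is odd, both hold with $T=10$.
\end{rem}

In the examples above, many points of $Z(B)$ lie on a curve of low degree. We next show that monotonicity of $\hat a$ rules out the resulting ambiguity.

\begin{thm}\label{main2}
For all $1\le m\le d$, the operator $B$ can be recovered on the class of low-pass operators from $8m$ time levels at $\Omega_m$.
\end{thm}

\begin{proof}
A low-pass operator is determined by its spectrum, and $T=8m$ satisfies \eqref{size}. By Lemma \ref{decoder}, it suffices to exclude a point $p\in\Gamma\times\mathbb R$ with $\lambda_p\notin\sigma(B)$ and $\nu(p)\in W(B)$. If $J\le3$, then $T>d$, and the coordinates with $n=0$ already exclude it by Vandermonde. So let $J\ge4$, and take $X$ and $P$ from Lemma \ref{extra}. We have $r,s\ge1$. Also $s<m$, since otherwise \eqref{count} would give $T\le d-m(J-1)\le m$. A horizontal line carries at most two points of $X$, so the curve $P=0$ contains no horizontal line.

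The polynomial $P^*(z,\lambda)=z^r\overline{P(1/\bar z,\bar\lambda)}$ vanishes on $X$, so it is a constant multiple of $P$. After rescaling, $P^*=P$. Then $e^{-ir\phi/2}P(e^{i\phi},\lambda)$ is real for real $\phi$ and $\lambda$.

Write $\hat a(k)=\psi(2\pi k/d)$ for $|k|\le d/2$, where $\psi$ is continuous, even, and strictly decreasing on $[0,\pi]$. For $-m\le j<m$ put $I_j=[\pi j/m,\pi(j+1)/m]$ and
\[
E_j=\{\theta\in I_j:\ P(e^{im\theta},\lambda)=0\text{ for some }\lambda\in\psi(I_j)\}.
\]
Each point of $X\setminus\{p\}$ comes from a frequency $2\pi k/d$ that lies in one of the closed sets $E_j$. We bound the total length of these sets and the number of their components.

The $2m$ rectangles $\{e^{im\theta}:\theta\in I_j\}\times\psi(I_j)$ have disjoint interiors, because $I_j$ and $-I_j$ give complementary half-circles. The curve meets their boundaries in finitely many points, and it has at most $s$ points on each vertical line. Hence the total length of the sets $E_j$ is at most $2\pi s/m$.

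Let $\theta$ be a boundary point of $E_j$ in the interior of $I_j$, and let $\lambda$ be a corresponding root. A simple real root persists under small changes of $\theta$. So either $\lambda$ is an endpoint of $\psi(I_j)$, or it is a multiple root in the interior of $\psi(I_j)$. The first case occurs at most $2r$ times for each of the $m$ pairs $\pm I_j$. The second occurs at most $2rs$ times in total, by B\'ezout's theorem on $\PP^1\times\PP^1$ applied to the coprime polynomials $P$ and $\partial_\lambda P$. Counting left endpoints, we see that the sets $E_j$ have at most $2m+2rm+2rs$ components in total.

An interval of length $t$ contains at most $td/(2\pi)+1$ frequencies. Together with Proposition \ref{curve}(2), this gives
\[
r(T+1)+s(J+1)-2rs\le|X|\le1+sd/m+2m+2rm+2rs .
\]
Since $d/m\le J$, we get $T+1\le4m+4s<8m$, a contradiction.
\end{proof}

\section{Recovery in the case of an arbitrary sensor set.}\label{sec_arb}

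We first extend the square root example of Theorem \ref{main1}. For prime $d$, it shows that a sensor set suitable for spectral recovery must expand under every shift.

\begin{prop}\label{expansion}
Let $d$ be an odd prime, and suppose that the spectrum can be recovered on the class of all convolution operators from $T$ time levels at $\Omega$. Then, for every nonzero $h\in\ZZ_d$, the set
\[
\Omega'=\Omega+\{0,h,\ldots,(\lceil T/2\rceil-1)h\}
\]
has more than $d/2$ elements. In particular, if $\Omega$ is a union of $q$ arithmetic progressions and $|\Omega|\le d/3$, then $T>d^{1/q}/(3q)$.
\end{prop}

\begin{proof}
Suppose that $2|\Omega'|\le d$. Let $\hat a(k)=\varepsilon_k\rho_k$, where $\rho_k^2=\omega^{hk}$ and $\varepsilon_k=\pm1$. Then $B^2$ is the shift by $h$. Hence $Y(B,x)$ is a linear function of $(x|_{\Omega'},(Bx)|_{\Omega'})$, and this function does not depend on the signs. Consider a maximal minor of the map $\hat x\mapsto(x|_{\Omega'},(Bx)|_{\Omega'})$. Its Laplace expansion is a multi-affine polynomial in the $\varepsilon_k$, whose coefficients are nonzero multiples of products of two minors of the Fourier matrix. By Chebotar\"ev's theorem, all minors of the Fourier matrix of prime order are nonzero \cite{T05}. So the polynomial is nonzero at some choice of signs. For this choice the map is onto, both for $B$ and for $-B$, and $W(B)=W(-B)$. The two spectra are disjoint, contrary to Lemma \ref{samerange}.

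Now let $h_1,\ldots,h_q\ne0$ be the differences of the progressions. The lattice of $j\in\ZZ^q$ with $j_1h_1\equiv\cdots\equiv j_qh_q \pmod d$ has index $d^{q-1}$. By Minkowski's theorem it contains a nonzero vector with $\|j\|_\infty\le d^{1-1/q}$. For $h=j_1h_1\ne0$ we obtain $d/2<|\Omega'|\le d/3+qd^{1-1/q}T/2$.
\end{proof}

We turn to the recovery of both the operator and the signal.

\begin{defn}
Let $\delta>0$.
\begin{enumerate}
\item By $\tau(d,\delta)$ we denote the least $T$ for which some $\Omega$ with $|\Omega|\le\delta d$ allows $(B,x)$ to be recovered on the class of convolution operators with simple spectrum.
\item For prime $d$, by $\kappa(d,\delta)$ we denote the least $k$ for which some set of at most $\delta d$ points meets every progression $\{n,n+h,\ldots,n+(k-1)h\}$, $h\ne0$, in $\ZZ_d$.
\end{enumerate}
If there is no such number, the value is $\infty$.
\end{defn}

Szemer\'edi's theorem \cite{S75} states that, for fixed $k$ and $\epsilon>0$ and all large $d$, every subset of $\{0,\ldots,d-1\}$ with at least $\epsilon d$ elements contains a $k$-term progression. Applied to complements, it gives $\kappa(d,\delta)\to\infty$ for each $\delta<1$.

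Call $(\Omega,T)$ \emph{predictive} if $Y(B,x)=Y(B',x')$ always implies that $B^\ell x$ and $B'^\ell x'$ agree on $\Omega$ for all $\ell\ge0$. A sum of $N$ exponentials in $\ell$ that vanishes for $0\le\ell<N$ vanishes identically. Hence every pair with $T\ge2d$ is predictive.

\begin{lem}\label{predict}
Let $(\Omega,T)$ be predictive, with $0,1\in\Omega$. Then $(B,x)$ can be recovered on the class of convolution operators with simple spectrum, and $\sigma(B)$ can be recovered on the class of all convolution operators.
\end{lem}

\begin{proof}
Call $(B,x)$ good if every eigenvalue of $B$ has a nonzero coefficient in the exponential sum $\ell\mapsto(B^\ell x)(0)$. For each $B$, this holds for almost every $x$. Two good pairs with the same samples give the same sum, so they have the same spectrum. If the spectra are simple, \eqref{expand} gives a permutation $k\mapsto k'$ with $\hat a'(k')=\hat a(k)$ and $\hat x'(k')=\hat x(k)\ne0$. Comparing coefficients at the sensor $1$, we find $\omega^{k'}=\omega^k$, so the pairs coincide. It therefore suffices to select a good pair, with operator in the given class, that matches the data.
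\end{proof}

\begin{exmp}
If $m\ge2$ divides $d$, the argument of \cite{AK16} gives $\tau(d,2/m)\le2m$. Indeed, on each coset of $\Omega_m$, every Fourier coefficient of $B^\ell x-B'^\ell x'$ is a sum of at most $2m$ exponentials in $\ell$. So $(\Omega_m+\{0,1\},2m)$ is predictive.
\end{exmp}

To construct predictive pairs for all $d$, we use a block of consecutive sensors. The block forces the difference of two trajectories with the same samples to satisfy a recurrence of low order in time. We then show that the support of this difference contains a set of the following kind.

\begin{defn}
Let $L\ge M\ge2$ be integers. An \emph{$(M,L)$-pattern} is a set
\[
\{n+\xi j:\ 0\le j<L,\ w_j\ne0\},\qquad n,\xi\in\QQ,\quad\xi\ne0,
\]
where $(w_j)_{j\in\ZZ}$ is a nonzero complex sequence satisfying a linear recurrence of order at most $M$ with constant coefficients and nonzero characteristic roots.
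\end{defn}

Such a recurrence can be run in both directions, so $w$ never has $M$ consecutive zeros. Let $\KK$ be the algebraically closed field of complex Puiseux series in $t$. For a nonzero $f\in\KK$, we denote by $\ord f$ the least exponent that occurs in $f$. The next lemma is a Newton polygon argument.

\begin{lem}\label{newton}
Let $G_\ell=\sum_j\gamma_j\rho_j^\ell$ be a sum of at most $M$ terms, where $\gamma_j,\rho_j\in\KK$, $\rho_j\ne0$ and $\ord\rho_j\ne0$. If $G_0\ne0$, then the set of exponents occurring in the series $G_\ell$, $0\le\ell<M(L+1)$, contains an $(M,L)$-pattern.
\end{lem}

\begin{proof}
Let $G^\xi_\ell$, $\ell\in\ZZ$, be the sum of the terms with $\ord\rho_j=\xi$. We keep only those $\xi$ for which this sequence is nonzero; there is at least one. The sequence $H_\ell=t^{-\xi\ell}G_\ell^\xi$ satisfies the monic recurrence with characteristic roots $t^{-\xi}\rho_j$, taken over the same terms. The coefficients of its characteristic polynomial have no negative exponents, and the constant coefficient has order zero. Running the recurrence in both directions, we see that $\ord H_\ell$ attains a minimum $n_\xi$ on $\ZZ$. The coefficients $w^\xi_\ell$ of $t^{n_\xi}$ in $H_\ell$ form a nonzero sequence. It satisfies the recurrence obtained by setting $t=0$, whose characteristic roots are nonzero.

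The concave function $\min_\xi(n_\xi+\xi\ell)$ has at most $M$ linear pieces. Delete its corners from $\{0,\ldots,M(L+1)-1\}$. One of the pieces still contains $L$ consecutive integers, and at these the minimum is attained by a single $\xi$. For such $\ell$, the coefficient of $t^{n_\xi+\xi\ell}$ in $G_\ell$ is $w_\ell^\xi$.
\end{proof}

\begin{prop}\label{hitting}
Let $L\ge M\ge2$, $J=\lceil2d/M\rceil$ and $T=2M^2L$. Suppose that $\Omega\subseteq\{0,\ldots,d-1\}$ contains $\{0,\ldots,J-1\}$ and meets every $(M,L)$-pattern contained in $\{0,\ldots,d-1\}$. Then $(\Omega,T)$ is predictive.
\end{prop}

\begin{proof}
Let $Y(B,x)=Y(B',x')$. By \eqref{expand},
\[
(B^\ell x-B'^\ell x')(n)=\int z^n\lambda^\ell\,d\mu ,
\]
where $\mu$ is supported on the lines $z=\omega^k$ and has at most two atoms on each. We may assume that $\mu\ne0$. Then $\mu$ is a $(J,T)$-relation with at most $2d\le MJ$ atoms, and Proposition \ref{curve} applies. Part (2) gives $s(J+1)\le MJ$, so $s<M$. By part (3), the curve $P=0$ contains no vertical line. Write $P=P_0(\lambda)P_1(z,\lambda)$, where $P_1$ has no nonconstant factor that depends on one variable only. If $P_1$ is constant, then $\ell\mapsto\int z^n\lambda^\ell\,d\mu$ satisfies a monic recurrence of order $s<T$. For $n\in\Omega$ it therefore vanishes identically, as required.

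Suppose that $P_1$ is not constant, and write $P_1=\sum_{j=0}^rz^jq_j(\lambda)$. Its degree $b$ in $\lambda$ satisfies $1\le b<M$. By Proposition \ref{curve}(1), $P_0\mu\ne0$. For $f\in\CC[\lambda]$ define
\[
u_f(n)=\int z^nf(\lambda)P_0(\lambda)\,d\mu,\qquad\FF(f)=\sum_{n=0}^{d-1}u_f(n)t^n .
\]
The function $u_f$ is $d$-periodic, and it vanishes on $\Omega$ if $\deg f<T-M$. We claim that
\begin{equation}\label{lift}
\sum_{j=0}^rt^{r-j}\FF(q_jf)=0\qquad\text{if }\deg f<T-M-b .
\end{equation}
For $-r\le n<d$, the coefficient of $t^{r+n}$ on the left is the sum of $u_{q_jf}(n+j)$ over those $j$ with $0\le n+j<d$. If $n<0$, each of these terms vanishes, since $n+j<r\le J$. If $n\ge0$, the omitted terms have $d\le n+j<d+J$, so they vanish by periodicity. The coefficient then equals $\int z^nfP\,d\mu=0$. This proves \eqref{lift}.

Taking $f=\lambda^\ell$ in \eqref{lift}, we find that the polynomials $\FF(\lambda^\ell)$, $0\le\ell<T-M$, satisfy the recurrence with characteristic polynomial $t^rP_1(1/t,\lambda)$. Its roots $\lambda_1,\ldots,\lambda_b\in\KK$ are distinct because $P_1$ is square-free. None of them is constant, because $P_1$ has no factor $\lambda-c$. Thus there are $\gamma_j\in\KK$ such that
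\[
\FF(f)=\sum_{j=1}^b\gamma_jf(\lambda_j)\qquad\text{if }\deg f<T-M .
\]
Since $P_0\mu$ is nonzero and has at most two atoms on each vertical line, Fourier inversion shows that $\FF(\lambda^\varepsilon)\ne0$ for some $\varepsilon\in\{0,1\}$.

Let $c_j$ be the coefficient of $t^0$ in $\lambda_j$. Put $R(\lambda)=\prod_j(\lambda-c_j)$ and $\rho_j=R(\lambda_j)\ne0$. If $\ord\lambda_j\ge0$, then $\ord\rho_j>0$, and if $\ord\lambda_j<0$, then $\ord\rho_j<0$. For $0\le\ell<M(L+1)$, the degree of $\lambda^\varepsilon R^\ell$ is at most $(M-1)M(L+1)<T-M$. Hence
\[
\FF(\lambda^\varepsilon R^\ell)=\sum_{j=1}^b\gamma_j\lambda_j^\varepsilon\rho_j^\ell .
\]
All exponents on the left belong to $\{0,\ldots,d-1\}\setminus\Omega$. By Lemma \ref{newton} they include an $(M,L)$-pattern, contrary to the hypothesis.
\end{proof}

It remains to find sets that meet all patterns.

\begin{lem}\label{patterns}
Let $M,k,d\ge2$ be integers.
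\begin{enumerate}
\item If $L=Mk^{2M+2}$, then every $(M,L)$-pattern contains a $k$-term progression with nonzero difference.
\item If $L=M^3\lceil6\ln d\rceil<d$, then some set of at most $\lceil d/M\rceil$ points meets every $(M,L)$-pattern contained in $\{0,\ldots,d-1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Choose $0\le j_0<M$ with $w_{j_0}\ne0$, and put $U(h)=\prod_{j=0}^{k-1}w_{j_0+jh}$. The sequence $w$ is an exponential polynomial with at most $M$ bases, all nonzero, and with coefficients of degree less than $M$. So $U$ is an exponential polynomial with coefficients of degree less than $kM$. Its bases are monomials in those of $w$, with exponents less than $k^2$. Thus $U$ satisfies a recurrence of order at most $N=Mk^{2M+1}$ with nonzero characteristic roots. Since $U(0)\ne0$, we have $U(h)\ne0$ for some $1\le h\le N$. Finally, $j_0+(k-1)h<kN=L$.

(2) By \cite{RBG01}, a list of $L$ polynomials of degree at most $D$ in $n$ variables has at most $\binom{LD+n}{n}$ zero patterns. We may take the recurrence to have order exactly $M$. Then $w_0,\ldots,w_{L-1}$ are polynomials of degree at most $L$ in its $M$ coefficients and $M$ initial values. So there are at most $(L^2+1)^{2M}\le d^{4M}$ possible index sets $\{0\le j<L:w_j\ne0\}$. A pattern has at least $L/M\ge2$ elements. It is determined by its index set and the values of $n+\xi j$ at the first two indices. Hence at most $d^{4M+2}$ patterns lie in $\{0,\ldots,d-1\}$.

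Choose $\lceil d/M\rceil$ points of this interval independently and uniformly. They miss a given pattern with probability at most $e^{-L/M^2}\le d^{-6M}$. Since $4M+2<6M$, some choice meets all patterns.
\end{proof}

\begin{thm}\label{main3}
Let $0<\delta<1$, and let $2\le M\le d$ be integers.
\begin{enumerate}
\item If $d$ is prime, then
\[
\tau(d,\delta)\ge\kappa(d,\delta)\qquad\text{and}\qquad\tau(d,\delta+3/M)\le\kappa(d,\delta)^{6M}.
\]
In particular, $\tau(d,\delta)\to\infty$ as $d\to\infty$ through the primes.
\item For every $d$, we have $\tau(d,5/M)\le2M^5\lceil6\ln d\rceil$.
\end{enumerate}
The sensor sets and time levels that give the upper bounds also recover the spectrum on the class of all convolution operators.
\end{thm}

\begin{proof}
Let $d$ be prime, $|\Omega|\le\delta d$ and $T<\kappa(d,\delta)$. Then $\Omega$ misses a progression $n,n+h,\ldots,n+(T-1)h$ with $h\ne0$. The shift $(Bx)(j)=x(j-h)$ has simple spectrum, and the standard basis vector $e_n$ satisfies $Y(B,e_n)=0$. So a recovery map is correct for at most one signal on each line $x+\CC e_n$. By Fubini's theorem, it cannot be correct for almost every signal. This proves the lower bound.

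For the upper bounds put $J=\lceil2d/M\rceil$, so that $2\le J\le3d/M$. By Lemma \ref{predict}, it suffices to find predictive pairs whose sensor sets contain $\{0,\ldots,J-1\}$.

In (1) we may assume that $k=\kappa(d,\delta)$ is finite, and we have $k\ge2$. Add to $\{0,\ldots,J-1\}$ a set of at most $\delta d$ points that meets all $k$-term progressions. Lemma \ref{patterns}(1) and Proposition \ref{hitting} give a predictive pair with
\[
T=2M^3k^{2M+2}\le k^{4M+3}\le k^{6M}.
\]

In (2) let $L=M^3\lceil6\ln d\rceil$ and $T=2M^2L$. If $L\ge d$, then $T\ge2d$, and no further sensors are needed. Otherwise add the set from Lemma \ref{patterns}(2), which has at most $2d/M$ points, and apply Proposition \ref{hitting}.
\end{proof}

\begin{rem}
The lower bound in Theorem \ref{main3} remains valid if $B$ is revealed after the sensors have been placed. By \eqref{cayley}, it also holds for self-adjoint operators with simple spectrum, with $(\gamma-B)^{T-1}e_n$ in place of $e_n$.
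\end{rem}

\begin{rem}
The spectrum alone can be easier to recover than the pair $(B,x)$. By Remark \ref{mtwo}, for odd $d$ it can be recovered from $(d+1)/2$ sensors in ten time levels. We do not know whether, for prime $d$, some layout of arbitrarily small fixed density recovers it in bounded time. Proposition \ref{expansion} excludes unions of boundedly many progressions of total density at most $1/3$, and Theorem \ref{main3} shows that $O(\log d)$ levels are enough.
\end{rem}

\end{document}
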